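\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\rr}{\mathbb R}
\newcommand{\ee}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\mm}{\mathbb M}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}

\title{Design, Coherence and Adaptive Confidence Sets\\ in Matrix Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Gaussian design, honest nuclear norm confidence sets for an unconstrained $d\times d$ matrix cannot adapt to its rank. We show that this obstruction is caused by the design. For Gaussian errors of known variance we give one isotropic design, drawn in advance, and one confidence set that covers every matrix and shrinks at the minimax rate for every rank $k\lesssim n/d$ and in every unitarily invariant norm. We also obtain a nuclear norm stopping rule with no logarithmic loss. For $\log^4d\lesssim k\lesssim n/d$ we then determine, up to constants, the smallest honest diameter in each Schatten norm $S_q$, $1\le q\le2$, over all designs of given energy and coherence that are drawn in advance. No such design with the restricted isometry property allows nuclear norm adaptation to a rank $k=o(d/\log^2d)$. Finally, in the Gaussian model of quantum tomography and for $\log d\lesssim k\le d/\log^4d$, certifying a depolarised rank $k$ state to an accuracy $\epsilon$ well below the depolarising strength needs at least order $\sigma^2kd^2/(\epsilon^2\log^5d)$ Pauli measurements, even if they are chosen sequentially.
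\end{abstract}

\section{Introduction}

Suppose that an unknown real $d\times d$ matrix $\theta$ is observed through
\begin{equation}\label{model}
Y_i=\langle X^i,\theta\rangle+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $\langle A,B\rangle=\tr(A^TB)$ and the $\varepsilon_i$ are i.i.d.\ $N(0,\sigma^2)$, with $\sigma>0$ known. If $\theta$ has rank $k$ and the matrices $X^i$ have the restricted isometry property (RIP), then $\theta$ can be estimated with error of order $\sigma\sqrt{kd/n}$ in Frobenius norm and $\sigma k\sqrt{d/n}$ in nuclear norm \cite{CP11}. The experimenter does not know $k$, and does not know that the rank is small at all. To report an error bar, or to decide when to stop measuring, one needs a confidence set that is \emph{honest}, meaning valid for every $\theta$, and \emph{adaptive}, meaning as small as the estimation error when the rank happens to be low.

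Carpentier, Eisert, Gross and Nickl \cite{CEGN15} constructed such sets in Frobenius norm. In nuclear norm they did so for density matrices of quantum states, under an a priori bound on the rank. Carpentier and Nickl \cite{CN15} proved that, for Gaussian design, the quantum constraint cannot be dropped: a set that is honest over all matrices cannot adapt in nuclear norm to any rank $k=o(\sqrt d)$. These results suggest that adaptive inference on a low rank matrix needs either a Hilbert norm or positivity.

We show that it needs neither, provided the measurements can be chosen. We spend half of the sample on Gaussian matrices, and use the other half for repeated measurements of a small collection of random rank one matrices. Each measurement has the same expected energy as a Gaussian one, and the design does not react to the data. The resulting confidence set is honest over all matrices. It adapts to all ranks $k\lesssim n/d$ in all unitarily invariant norms at once, without logarithmic loss (Theorem \ref{main}). There is a corresponding optimal stopping rule (Theorem \ref{stop}).

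We then identify the feature of the design that is responsible. Let $\kappa\in[1,d]$ be the factor by which the energy spent on one row or column direction may exceed the average. The minimax rate of estimation does not depend on $\kappa$. For $\log^4d\lesssim k\lesssim n/d$, however, the smallest nuclear norm diameter at rank $k$ of an honest set, optimised over all designs with this coherence, has exact order
\begin{equation}\label{intro}
\sigma\sqrt{\frac dn}\left(k+\frac{\sqrt{kd/\kappa}}{\log(ed/\kappa)}\right)
\end{equation}
(Theorem \ref{trade}). The RIP forces $\kappa$ to be bounded. So the standard sufficient condition for recovering a low rank matrix rules out optimal nuclear norm error bars for it, unless the rank is nearly full. Our lower bound method also applies to quantum tomography, where positivity stops helping once the state contains white noise (Theorem \ref{quantum}). Related work, and the origin of the tools we use, are discussed in Subsection \ref{concl}.

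\section{The measurement framework}

\subsection{Notation}

Let $\mm_d$ be the space of real $d\times d$ matrices, and $R(k)$ the subset of those of rank at most $k$. The singular values of $A$ are $\lambda_1(A)\ge\lambda_2(A)\ge\dots$, continued by zeros. The Schatten norm $\|A\|_{S_q}$ is their $\ell_q$-norm, and we write $\|A\|_F$ for $q=2$ and $\|A\|_{op}$ for $q=\infty$. The Frobenius distance from $A$ to the matrices of rank at most $k$ is
$$r_k(A)=\Big(\sum_{j>k}\lambda_j(A)^2\Big)^{1/2}.$$
A general unitarily invariant norm is denoted by $\|\cdot\|_U$, and $|C_n|_U$ is the diameter of a set $C_n$ in that norm. We write $\Pi_k$ for an orthogonal projection of rank $k$, so that $\|\Pi_k\|_{S_q}=k^{1/q}$.

A level $0<\alpha\le1/10$ is fixed throughout. The letters $C,c$ denote positive numerical constants that may change from line to line. The constants $D$ and $d_0$, and those implicit in $\lesssim$ and $\simeq$, may depend on $\alpha$ and on nothing else.

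A standard Gaussian matrix has i.i.d.\ $N(0,1)$ entries. For such an $s\times s$ matrix $G$, the bounds on extreme singular values in \cite{DS01}, applied to $G$ and to its first $\lfloor s/4\rfloor$ columns, give
\begin{equation}\label{gauss}
\pp\big(\|G\|_{op}>2\sqrt s+t\big)\le e^{-t^2/2},\qquad
\pp\big(\lambda_{\lfloor s/4\rfloor}(G)<\sqrt s/4\big)\le e^{-s/32}\quad(s\ge4).
\end{equation}

\subsection{Designs and their coherence}\label{designs}

A \emph{design} is a random sequence $X^1,\dots,X^n$ in $\mm_d$ that is independent of the errors and whose law does not depend on $\theta$. The $X^i$ need not be independent of each other. The design is \emph{isotropic} if $\ee\langle X^i,A\rangle^2=\|A\|_F^2$ for all $i$ and $A$.

\begin{definition}
For $1\le\kappa\le d$, the class $\mathcal D(\kappa)$ consists of the designs for which, with probability at least $0.99$,
\begin{equation}\label{coh}
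\sum_i\|X^i\|_F^2\le nd^2,\qquad
\Big\|\sum_iX^i(X^i)^T\Big\|_{op}\vee\Big\|\sum_i(X^i)^TX^i\Big\|_{op}\le\kappa nd.
\end{equation}
We call $\kappa$ the coherence, and put $d_\kappa=d/\kappa$.
\end{definition}

The first inequality limits the energy to that of Gaussian design. The second says that the full energy cannot be concentrated on fewer than $d_\kappa$ directions. For $\kappa=d$ it follows from the first.

Multiplying a design by a constant is equivalent to rescaling $\sigma$. Up to a numerical factor of this kind, every isotropic design lies in $\mathcal D(d)$, by Markov's inequality, and Gaussian design lies in $\mathcal D(1)$. The latter is true of every design that satisfies, with probability at least $0.99$, the upper RIP bound of order one:
\begin{equation}\label{rip}
\frac1n\sum_i\langle X^i,A\rangle^2\le2\|A\|_F^2\qquad\text{for all }A\in R(1).
\end{equation}
Indeed, taking $A=uv^T$ and summing over $u$ in an orthonormal basis gives $\sum_i\|X^iv\|^2\le2nd\|v\|^2$, and likewise for the transposes. So the matrices $X^i/\sqrt2$ satisfy (\ref{coh}) with $\kappa=1$.

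\subsection{Minimax estimation}

When $n\gtrsim kd$, Gaussian design allows estimation over $R(k)$ at the rate
\begin{equation}\label{rate}
\sigma\sqrt{d/n}\,\|\Pi_k\|_U
\end{equation}
(apply singular value thresholding to the estimator in Lemma \ref{op} below). Coherence does not improve on this. The standard proof of the following lemma is in the appendix.

\begin{lemma}\label{est}
Let $d\ge d_0$ and $1\le k\le d$. For every design in $\mathcal D(d)$, every estimator $\hat\theta$ and every unitarily invariant norm, there is $\theta\in R(k)$ with
$$\pp_\theta\big(\|\hat\theta-\theta\|_U\ge c\sigma\sqrt{d/n}\,\|\Pi_k\|_U\big)\ge1/2.$$
\end{lemma}

\section{Main results}

\subsection{Confidence sets and stopping rules without shape constraints}

We call a confidence set $C_n\subset\mm_d$ \emph{honest} if $\pp_\theta(\theta\in C_n)\ge1-\alpha$ for every $\theta\in\mm_d$. No bound on the rank or the size of $\theta$ is assumed.

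\begin{theorem}\label{main}
There is a constant $D$ such that, for all $d$ and $n$, there are an isotropic design and an honest confidence set $C_n$ with the following property. Let $1\le k\le d$ and $n\ge Dkd$, and let $\theta\in R(k)$ or, more generally, $r_k(\theta)\le\sigma k/\sqrt n$. Then, with $\pp_\theta$-probability at least $1-\alpha$,
$$|C_n|_U\le D\sigma\sqrt{d/n}\,\|\Pi_k\|_U\qquad\text{for every unitarily invariant norm.}$$
In particular $|C_n|_{S_1}\le D\sigma k\sqrt{d/n}$. Neither the design nor $C_n$ depends on $k$ or on the norm.
\end{theorem}

The idea is as follows. Gaussian measurements give an honest operator norm ball of radius of order $\sigma\sqrt{d/n}$. What they cannot exclude is a large number of small singular values. Take standard Gaussian $d\times s$ matrices $G,G'$ with $s\simeq k$, and measure each entry of $G^T\theta G'$ about $n/s^2$ times. Every entry is then known to within $\sigma k/\sqrt n$. A rank $k$ matrix has a sketch of rank at most $k$, whereas many small singular values act on the sketch like extra noise of size $r_k(\theta)$. So we can verify that the tail of the spectrum has Frobenius norm $\lesssim\sigma k/\sqrt n$. Its nuclear norm is then at most $\sqrt d$ times this, which is exactly the minimax rate.

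Since $k$ is unknown, the sample has to be shared between all dyadic sketch sizes, and this costs a factor $\log k$. We recover that factor with a polynomial statistic that detects singular values below the noise level.

\begin{theorem}\label{stop}
There is a constant $D$ such that, for all $d$, $\sigma$ and $\epsilon>0$, there are an isotropic design sequence, drawn in advance, a stopping time $\hat n$ and an estimator $\hat\theta$ based on the first $\hat n$ measurements, with the following property. For every $1\le k\le d$ and $\theta\in R(k)$, with $\pp_\theta$-probability at least $1-\alpha$,
$$\|\hat\theta-\theta\|_{S_1}\le\epsilon\qquad\text{and}\qquad\hat n\le D\Big(kd+\frac{\sigma^2k^2d}{\epsilon^2}\Big).$$
\end{theorem}

The first term is of the order of the dimension of $R(k)$. By Lemma \ref{est}, the second cannot be improved even when $k$ is known.

Both procedures require only nuclear norm minimisation, singular value decompositions and matrix products. They use $\sigma$ only to set thresholds and sample sizes, and the proofs are unchanged if $\sigma$ is merely a known upper bound for the standard deviation of the errors.

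\subsection{The optimal diameter at a given coherence}

Let $\rho_q(k,\kappa)$ be the infimum of all $\rho$ for which some design in $\mathcal D(\kappa)$ admits an honest confidence set with
$$\inf_{\theta\in R(k)}\pp_\theta\big(|C_n|_{S_q}\le\rho\big)\ge1-\alpha.$$
In this definition the design and the set may be tailored to $k$.

\begin{theorem}\label{trade}
There are constants $C,c,D,d_0$ such that the following holds for $d\ge d_0$ and $1\le\kappa\le d$.

a) If $1\le q\le2$, $C\log^4d\le k\le d$ and $n\ge Dkd$, then
\begin{equation}\label{exact}
\rho_q(k,\kappa)\simeq\frac{\sigma}{\sqrt n}\left(k^{1/q}\sqrt d+d^{1/q-1/2}\,\frac{\sqrt{k\,d_\kappa}}{\log(ed_\kappa)}\right).
\end{equation}
The lower bound holds for every $n$.

b) For every $n$ and every $k\ge1$, we have $\rho_1(k,\kappa)\ge c\,\sigma\sqrt{d/n}\;d_\kappa^{1/6}$.
\end{theorem}

The first term in (\ref{exact}) is the estimation rate, and the second is the cost of honesty. For $q=2$ the second term never dominates, in agreement with \cite{CEGN15}. For $q=1$ we get (\ref{intro}). So, in the range of Part a), nuclear norm adaptation to rank $k$ is possible exactly when $\kappa\gtrsim d/(k\log^2k)$.

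\begin{corollary}
Let $d\to\infty$ and $n\ge Dd$.

a) A design in $\mathcal D(\kappa)$ with an honest set that adapts in nuclear norm to all ranks $k\le\min(d,n/(Dd))$ exists if and only if $d/\kappa$ stays bounded.

b) If a design satisfies (\ref{rip}) with probability at least $0.99$, then no honest set adapts in nuclear norm to a rank $k=o(d/\log^2d)$.
\end{corollary}

For a), multiply the design of Theorem \ref{main} by $\sqrt{\kappa/d}/10$ in one direction, and use Theorem \ref{trade}b) with $k=1$ in the other. For b), use Theorem \ref{trade}a) if $k\ge C\log^4d$ and Theorem \ref{trade}b) otherwise. In the special case of Gaussian design, b) covers the ranks $\sqrt d\le k\ll d/\log^2d$, which belong to the range left open in \cite[Remark 1]{CN15}.

\subsection{Quantum states with white noise}

In quantum tomography $\theta$ belongs to the set $\Theta_+$ of complex positive semi-definite $d\times d$ matrices of trace one. We use the Gaussian error model of \cite{CEGN15}, namely $Y_i=\tr(X^i\theta)+\varepsilon_i$ with Hermitian $X^i$. In this normalisation Pauli observables satisfy
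\begin{equation}\label{bounded}
\|X^i\|_{op}\le\sqrt d.
\end{equation}
The rank one matrices used for Theorem \ref{main} violate (\ref{bounded}). For states of exactly low rank this does not matter, because positivity controls the small eigenvalues \cite{CEGN15,GKKT20}. The simplest model of an imperfect preparation, however, is the class of depolarised states
$$\mathcal N(k,\delta)=\big\{(1-w)\theta'+wI/d:\ \theta'\in\Theta_+,\ \operatorname{rank}\theta'\le k,\ 0\le w\le\delta\big\}.$$
In the next theorem the observables may be chosen at random and in the light of earlier outcomes.

\begin{theorem}\label{quantum}
There are numerical constants $C,c,d_0$ such that the following holds. Let $d\ge d_0$, $C\log d\le k\le d/\log^4d$, $0<\delta\le1$ and $0<\epsilon\le c\delta$. Consider a procedure that sequentially measures observables satisfying (\ref{bounded}), stops at time $\hat n$ and returns $\hat\theta$. If
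$$\sup_{\theta\in\Theta_+}\pp_\theta\big(\hat n<\infty,\ \|\hat\theta-\theta\|_{S_1}>\epsilon\big)\le0.1
\qquad\text{and}\qquad
\inf_{\theta\in\mathcal N(k,\delta)}\pp_\theta(\hat n\le n)\ge0.9,$$
then
$$n\ge c\,\frac{\sigma^2kd^2}{\epsilon^2\log^5d}.$$
\end{theorem}

Traceless Pauli observables do not see the term $wI/d$. Estimation over $\mathcal N(k,\delta)$ is therefore an ordinary rank $k$ problem, for which $kd+\sigma^2k^2d/\epsilon^2$ measurements suffice up to logarithms \cite{L11}. Certification multiplies the second term by about $d/k$. Up to logarithms, one has to continue until the Frobenius rate $\sigma\sqrt{kd/n}$ has fallen to $\epsilon/\sqrt d$.

\subsection{Conclusions}\label{concl}

Adaptive confidence sets fail to exist in many high-dimensional models with i.i.d.\ design; see \cite{NvdG13} for sparse regression, and \cite{CN15,CKLN18} for matrices. For low rank recovery our results show that this failure can be removed at a constant cost in sample size, and they quantify the coherence needed to do so. Optimality in Theorems \ref{main}--\ref{trade} refers to designs drawn in advance. We make no claim there about designs that react to the responses, or about non-Gaussian errors.

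Several of our tools have clear antecedents. Assessing a reconstruction from a few extra random projections goes back at least to Ward \cite{W09}. Repeated measurements are used in \cite{CEGN15,CKLN18} to deal with an unknown variance. That a small noiseless bilinear sketch reveals $r_k(\theta)$ is due to Andoni and Nguyen \cite{AN13}, with optimal sizes in \cite{LLW24}; Lemma \ref{sketch} is a simple variant. Lemma \ref{op} is a debiasing argument of the type used in \cite{CK18}. Gaining a logarithm by polynomial approximation, and proving optimality by matching moments, are ideas from \cite{LNS99,CL11}. Th\'epaut and Verzelen \cite{TV21} applied them to the singular values of a fully observed noisy matrix.

The closest predecessor of our lower bounds is the work of Yang \cite{Y26}. It uses a moment preserving path of spectra to show that $d^2/\mathrm{polylog}(d)$ noiseless linear measurements are needed to approximate the nuclear norm. We also follow such a path. Our bounds are in terms of energy and coherence, and the null hypothesis has exactly low rank. The Fourier argument in Lemma \ref{interp} allows sequential designs. For designs drawn in advance we obtain the exact logarithm, by hiding the signal behind a low rank background and applying the inequality of \cite{BBH23}. Hardness results related to Theorem \ref{quantum}, in models that count copies of the state, include mixedness testing \cite{BCL20} and spectrum estimation \cite{FOW26}.

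\section{Proofs}

\subsection{Proof of Theorem \ref{main}}

\textbf{STEP I: an operator norm ball.}

\begin{lemma}\label{op}
From $2m\ge6$ measurements with independent standard Gaussian $X^i$ one can compute $\bar\theta$ and $\hat\beta$ such that, for all $\theta\in\mm_d$ and $z\ge6$,
$$\pp_\theta\big(\|\bar\theta-\theta\|_{op}>z\hat\beta\sqrt d\big)\le\frac{C}{z\sqrt d}.$$
If $m\ge Ckd$ and $r_k(\theta)\le\sigma$, then $\hat\beta\le C\sigma/\sqrt m$ with probability at least $1-Ce^{-cm}$.
\end{lemma}

\begin{proof}
Let $\tilde\theta$ minimise $\|v\|_{S_1}$ subject to $\sum_{i\le m}(Y_i-\langle X^i,v\rangle)^2\le4\sigma^2m$, with $\tilde\theta=0$ if no $v$ is feasible. For the other $m$ measurements put
$$Y_i'=Y_i-\langle X^i,\tilde\theta\rangle,\qquad\bar\theta=\tilde\theta+\frac1m\sum_iY_i'X^i,\qquad\hat\beta=\frac{\|Y'\|}m.$$
Condition on $\tilde\theta$, and write $\theta-\tilde\theta=\Delta E$ with $\Delta\ge0$ and $\|E\|_F=1$. The $Y_i'$ are i.i.d.\ $N(0,\omega^2)$ with $\omega^2=\sigma^2+\Delta^2$. They are independent of the components of the $X^i$ orthogonal to $E$. Hence we can write
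$$\bar\theta-\theta=\zeta E+\hat\beta\big(G-\langle G,E\rangle E\big),\qquad\zeta=\frac1m\sum_iY_i'\langle X^i,E\rangle-\Delta,$$
with $G$ standard Gaussian. Since $\ee\zeta^2\le2\omega^2/m$ and $\ee\hat\beta^{-2}\le3m/\omega^2$, we have $\ee(|\zeta|/\hat\beta)\le\sqrt6$. The first claim follows from (\ref{gauss}) and from Markov's inequality applied to $|\zeta|/\hat\beta+|\langle G,E\rangle|$.

For the second claim let $\theta_k$ be a best rank $k$ approximation of $\theta$. Its residuals have variance at most $2\sigma^2$, so it is feasible with probability at least $1-e^{-cm}$. With probability at least $1-Ce^{-cm}$, the first $m$ matrices have the RIP of order $2k$ with constant below $1/3$ \cite[Theorem 2.3]{CP11}. Under this RIP, the nuclear norm minimiser is within a constant times the root mean square residual tolerance of any feasible rank $k$ matrix \cite{CZ13}. Thus $\|\tilde\theta-\theta_k\|_F\le C\sigma$ and $\omega\le C\sigma$. Finally $\hat\beta\le2\omega/\sqrt m$ with probability at least $1-e^{-cm}$.
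\end{proof}

\noindent\textbf{STEP II: the tail of the spectrum is visible in a sketch.}

\begin{lemma}\label{sketch}
There is a numerical integer $b_0$ such that the following holds. Let $s$ be a multiple of $4$, let $G,G'$ be independent standard Gaussian $d\times s$ matrices, and let $A=G^T\theta G'$. For fixed $\theta$ and $k$, with probability at least $1-Ce^{-cs}$,
$$r_k(A)\le2s\,r_k(\theta)\qquad\text{and}\qquad\lambda_{s/4}(A)\ge\tfrac16\sqrt s\,r_{b_0s}(\theta).$$
\end{lemma}

\begin{proof}
For fixed $B$, Bernstein's inequality gives $\|G^TB\|_F^2\le2s\|B\|_F^2$ with probability at least $1-e^{-cs}$. Applying this on both sides of $\theta-\theta_k$ proves the first bound.

Let $r=r_{b_0s}(\theta)>0$. We have $\sum_j\min\{\lambda_j(\theta)^2,r^2/(b_0s)\}\ge r^2$, because either the first $b_0s$ terms are all truncated or none of the later ones is. So there are weights $0\le w_j\le\min\{\lambda_j(\theta)^2,r^2/(b_0s)\}$ with sum $r^2$. By rotation invariance,
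$$G^T\theta\theta^TG\succeq\Sigma:=\sum_jw_jg_jg_j^T$$
for independent $g_j\sim N(0,I_s)$. For a unit vector $x$, Bernstein's inequality gives $\pp(|x^T\Sigma x-r^2|>r^2/4)\le2e^{-cb_0s}$. Take a union bound over a $1/4$-net of the sphere with at most $9^s$ points. For $b_0$ large this gives $\Sigma\succeq r^2I/2$ with probability at least $1-2e^{-s}$. Given $G$, the matrix $A$ has the law of $(G^T\theta\theta^TG)^{1/2}G''$, where $G''$ is a standard Gaussian $s\times s$ matrix. Now apply (\ref{gauss}).
\end{proof}

\noindent\textbf{STEP III: counting singular values below the noise level.} For $u>0$ put
$$\Phi_u(A)=\sum_j\min\{1,\lambda_j(A)^2/u^2\}.$$

\begin{lemma}\label{count}
There is a numerical integer $a$ such that the following holds. Let $1\le k\le s$ and $1\le L\le e^s$. Suppose each of the fixed $s\times s$ matrices $A_1,\dots,A_L$ is observed three times, with independent $N(0,\beta^2)$ errors in all entries. If $u\ge C\beta\sqrt s/\log(eLk)$, there is a test that accepts when $\max_l\Phi_u(A_l)\le2k$ and rejects when $\min_l\Phi_u(A_l)\ge ak$, with error probability at most $C/k+Le^{-s/2}$ in each case.
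\end{lemma}

\begin{proof}
Let $K$ be the smallest odd integer with $K\ge\max\{3,c_0\log(eLk)\}$, where $c_0\le1/2$ is chosen below. Then $K\le3s$. Rescale so that $u=1/K$. If the constant in the condition on $u$ is at least $12/c_0$, then $\beta\sqrt s\le1/12$.

With $T_j$ the Chebyshev polynomials, define $F(x)=K^{-1}\sum_{|j|<K/2}\{1-T_{|j|}(1-2x)\}$. This polynomial has degree less than $K/2$, and the absolute values of its coefficients sum to at most $C^K$. For $y=\sin\varphi$, $0<\varphi\le\pi/2$,
$$F(y^2)=\frac2K\sum_{|j|<K/2}\sin^2(j\varphi)=1-\frac{\sin K\varphi}{K\sin\varphi}.$$
It follows that
\begin{equation}\label{F}
c\min(1,K^2y^2)\le F(y^2)\le2\min(1,K^2y^2),\qquad0\le y\le1.
\end{equation}
The upper bound uses $|\sin j\varphi|\le|j|y$. For the lower bound, use $|\sin j\varphi|\ge2|j|\varphi/\pi$ if $K\varphi\le\pi$, and $K\sin\varphi\ge2$ otherwise.

Let $Z_1,Z_2,Z_3$ be the observations of one matrix $A=A_l$. Let $N$ be the number of singular values of $Z_1$ above $3/4$, and let $P$ project onto the orthogonal complement of the corresponding left singular vectors. Put
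$$M=\tfrac12P\{(Z_2+Z_3)+\ii(Z_2-Z_3)\},\qquad S_l=N+\operatorname{Re}\tr F(MM^T),$$
where the transpose is taken without complex conjugation.

Condition on $Z_1$, and assume $\|Z_1-A\|_{op}\le1/4$. By (\ref{gauss}) this fails with probability at most $e^{-s/2}$. Then $\|PA\|_{op}\le1$. Also $A$ has at least $N$ singular values above $1/2$, so $N\le\Phi_u(A)$. Interlacing gives $\Phi_u(PA)\le\Phi_u(A)\le N+\Phi_u(PA)$.

Now $M=PA+P\Xi$, where the real and imaginary parts of the entries of $\Xi$ are i.i.d.\ $N(0,\beta^2/2)$. The law of $\Xi$ is invariant under multiplication by complex numbers of modulus one, so every non-constant monomial in its entries has mean zero. Hence $\ee(S_l\mid Z_1)=N+\tr F(PAA^TP)$, and (\ref{F}) yields
$$c_1\Phi_u(A)\le\ee(S_l\mid Z_1)\le3\Phi_u(A)$$
for a numerical $c_1>0$. The gradient of $\tr F(MM^T)$ in $M$ is $2F'(MM^T)M$. By (\ref{gauss}), $\ee(\|M\|_{op}^p\mid Z_1)\le C^p$ for $p\le6s$. The Gaussian Poincar\'e inequality therefore gives
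$$\operatorname{Var}(S_l\mid Z_1)\le2\beta^2s\,\ee\big(\|F'(MM^T)M\|_{op}^2\mid Z_1\big)\le C_1^K,$$
where $C_1$ does not depend on $c_0$. Choose $c_0$ so that $C_1^K\le CLk$, and take $a\ge8/c_1$. Accept if $L^{-1}\sum_lS_l\le7k$. The $S_l$ are conditionally independent, so Chebyshev's inequality bounds each conditional error probability by $C_1^K/(Lk^2)\le C/k$.
\end{proof}

We combine the last two lemmas into a \emph{tail test} with parameters $(k,L,m,\eta)$. Put $s=4ak$ and $\nu=\lceil m/(3Ls^2)\rceil$. Draw $L$ independent pairs $(G_l,G_l')$ as in Lemma \ref{sketch}. For every $l$, every column $g$ of $G_l$ and every column $g'$ of $G_l'$, use the isotropic matrix $gg'^T$ exactly $3\nu$ times. This takes at most $m+3Ls^2$ measurements. Averaging gives three observations of each $A_l=G_l^T\theta G_l'$, with $\beta=\sigma/\sqrt\nu\le\sigma s\sqrt{3L/m}$. Apply Lemma \ref{count} with $u=2s\eta/\sqrt k$.

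\begin{lemma}\label{tail}
There is a numerical integer $b$ such that the following holds. If
\begin{equation}\label{eta}
\eta\ge C\,\frac{\sigma k\sqrt{L/m}}{\log(eLk)},
\end{equation}
then the tail test accepts when $r_k(\theta)\le\eta$ and rejects when $r_{bk}(\theta)>b\eta$, with error probability at most $C/k+CLe^{-ck}$ in each case.
\end{lemma}

\begin{proof}
We may assume $L\le e^s$, as the claim is otherwise empty. Condition (\ref{eta}) implies the condition on $u$ in Lemma \ref{count}. Condition on sketches that satisfy the conclusions of Lemma \ref{sketch}. If $r_k(\theta)\le\eta$, then $\Phi_u(A_l)\le k+r_k(A_l)^2/u^2\le2k$. Take $b\ge\max(4ab_0,24\sqrt a)$. If $r_{bk}(\theta)>b\eta$, then $\lambda_{ak}(A_l)\ge4\sqrt{as}\,\eta=u$, so $\Phi_u(A_l)\ge ak$.
\end{proof}

\noindent\textbf{STEP IV: the confidence set.} Suppose $v,v'$ lie in an operator norm ball of radius $\tau$, and $r_{bk}(v)\vee r_{bk}(v')\le b\eta$. Then $r_{2bk}(v-v')\le2b\eta$. Splitting off the first $2bk$ singular values gives
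\begin{equation}\label{diam}
\|v-v'\|_{S_q}\le2(2bk)^{1/q}\tau+2b\,d^{1/q-1/2}\eta,\qquad1\le q\le2.
\end{equation}

If $n<Dd$, take $C_n=\mm_d$. Otherwise apply Lemma \ref{op} with $m=\lfloor n/4\rfloor$. For each $j\ge j_0\ge1$ such that $k_j=2^j$ satisfies $(4ak_j)^2\le n/16$, run the tail test with parameters
$$k=k_j,\qquad L=1,\qquad m=\frac n{8j^2},\qquad\eta=\eta_j=\frac{C_2\sigma k_j}{\sqrt n}.$$
Since $\log(ek_j)\ge j\log2$, condition (\ref{eta}) holds for a numerical $C_2\ge1$. Together the tests use at most $n/4+n/4$ measurements. Any remaining measurements are Gaussian and are ignored. Define
$$C_n=\big\{v\in\mm_d:\ \|v-\bar\theta\|_{op}\le z\hat\beta\sqrt d,\ \ r_{bk_j}(v)\le b\eta_j\text{ for every accepted test }j\big\}.$$
For every $\theta$ we have $\pp_\theta(\theta\notin C_n)\le C/z+\sum_{j\ge j_0}C2^{-j}$. We choose $z$ and $j_0$, depending only on $\alpha$, to make this at most $\alpha/2$.

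Now let $k$ and $\theta$ be as in the theorem, and let $j\ge j_0$ be minimal with $k_j\ge k$. Then $k_j\le2^{j_0}k$. As $n\ge Dk^2$, test $j$ is among those performed when $D$ is large, and $r_k(\theta)\le\min(\eta_j,\sigma)$. So with probability at least $1-\alpha$, test $j$ accepts and $\hat\beta\le C\sigma/\sqrt n$. On this event (\ref{diam}) gives
$$|C_n|_{op}\le D\sigma\sqrt{d/n},\qquad|C_n|_{S_1}\le Dk\sigma\sqrt{d/n}.$$
For $v,v'\in C_n$, the sum of the $l$ largest singular values of $v-v'$ is therefore at most $D\sigma\sqrt{d/n}\min(l,k)$, for every $l$. Ky Fan's dominance theorem gives the bound in every unitarily invariant norm. \qed

\subsection{Proof of Theorem \ref{stop}}

We use stages $j=j_0,\dots,\max(j_0,\lceil\log_2d\rceil)$, each with new measurements. Put $k_j=2^j$ and $m_j=\lceil D_1(k_jd+\sigma^2k_j^2d/\epsilon^2)\rceil$. At stage $j$, apply Lemma \ref{op} with $m=m_j$ to get a ball with centre $\bar\theta_j$ and radius $\tau_j=z\hat\beta\sqrt d$. Also run the tail test with parameters $(k_j,1,m_j,\eta)$, where $\eta=\epsilon/(4b\sqrt d)$. Condition (\ref{eta}) holds for $D_1$ large.

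Call a stage successful if its test accepts and $8bk_j\tau_j\le\epsilon$. Stop at the first successful stage, or else at the last stage. Let $\hat\theta$ be $\bar\theta_j$ with each singular value $\lambda$ replaced by $(\lambda-\tau_j)_+$.

There are at most $1+\log_2d$ stages. So, outside an event of probability $C/z+C2^{-j_0}$, every ball contains $\theta$ and every accepted test has $r_{bk_j}(\theta)\le b\eta$. Choose $z$ and $j_0$ to make this probability at most $\alpha/3$. By Weyl's inequality, each singular value of $\hat\theta$ is then at most the corresponding one of $\theta$. At a successful stage, (\ref{diam}) thus applies to $\hat\theta$ and $\theta$ and gives $\|\hat\theta-\theta\|_{S_1}\le\epsilon$.

Let $\theta\in R(k)$. By Lemmas \ref{op} and \ref{tail}, for $D_1$ large the first stage with $k_j\ge k$ is successful with probability at least $1-2\alpha/3$. Stage $j$ uses at most $3m_j+3(4ak_j)^2\lesssim m_j$ measurements. Summing the geometric series gives the bound on $\hat n$. \qed

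\subsection{Proof of Theorem \ref{trade}: upper bound}

Apply Lemma \ref{op} with $m=\lfloor n/4\rfloor$. Run one tail test with parameters $(k,L,n/4,\eta)$, where $s=4ak$, $L=\lceil d_\kappa/s\rceil$, and equality holds in (\ref{eta}). It uses at most $n/4+3s(d+s)\le n/2$ measurements. Set the remaining $X^i$ equal to zero. Let $C_n$ be the operator norm ball, intersected with $\{v:r_{bk}(v)\le b\eta\}$ if the test accepts.

Since $L\le d$ and $k\ge C\log^4d$, the error probabilities of the test are below $\alpha/2$ for $d\ge d_0$. So $C_n$ is honest, and (\ref{diam}) bounds its diameter on $R(k)$. As $Lk\simeq k+d_\kappa$, the bound is of order
$$\frac\sigma{\sqrt n}\left(k^{1/q}\sqrt d+d^{1/q-1/2}\frac{\sqrt{k(k+d_\kappa)}}{\log(e(k+d_\kappa))}\right).$$
If $d_\kappa\ge k$ this is (\ref{exact}). If $d_\kappa<k$ the first term dominates, both here and in (\ref{exact}), because $d^{1/q-1/2}k\le k^{1/q}\sqrt d$.

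It remains to check (\ref{coh}). The expected energy is at most $nd^2$. The Gaussian measurements contribute at most $Cnd$ to the expectation of each operator norm in (\ref{coh}). The sketches contribute $3\nu\sum_l\|G_l'\|_F^2\,G_lG_l^T$ to $\sum_iX^i(X^i)^T$. Since $3\nu Ls^2\le n$, the expected norm of this matrix is at most
$$3\nu\;\ee\max_l\|G_l'\|_F^2\;\ee\Big\|\sum_lG_lG_l^T\Big\|_{op}\le C\frac n{Ls^2}\,sd\,(d+Ls)\le2C\kappa nd.$$
The other sum is treated in the same way. By Markov's inequality, a numerical multiple of the design lies in $\mathcal D(\kappa)$. \qed

\subsection{Proof of Theorem \ref{trade}: lower bounds}

Any point of a confidence set is an estimator, so the first term in (\ref{exact}) follows from Lemma \ref{est}. For the remaining bounds we deform a low rank prior continuously. We move part of its squared Frobenius norm into a full rank Gaussian matrix, while keeping many higher moments of its spectrum fixed.

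\medskip\noindent\textbf{STEP I: a moment preserving path.}

\begin{lemma}\label{path}
Let $K\ge1$ and $k\ge2K$ be integers, and let $\gamma\in\{1,2\}$. There are positive integers $m_1,\dots,m_K$ with sum at most $k$, and smooth functions $a_l:[0,ck]\to[1/2,4K^2]$, such that the functions $w_l=m_l(a_l^\gamma)'$ satisfy
$$|w_l|\le C,\qquad\sum_lw_l=-1,\qquad\sum_lw_la_l^p=0\quad(1\le p\le K-1).$$
\end{lemma}

\begin{proof}
For distinct $a_1,\dots,a_K$ put $w_l(a)=-\prod_{j\ne l}a_j/(a_j-a_l)$. Lagrange interpolation at zero gives the two identities. Let $y_l=2l-1$, and consider the box $|a_l-y_l^2|\le\sqrt{y_l}/2$, $l\le K$. At its centre,
$$|w_l|\le\prod_{j\ge1,\,j\ne l}\big|1-y_l^2/y_j^2\big|^{-1}=\frac4{\pi y_l}.$$
The inequality holds because the added factors exceed one. The equality follows by differentiating $\cos(\pi y/2)=\prod_{j\ge1}(1-y^2/y_j^2)$ at $y_l$.

Throughout the box we have $a_j\le y_j^2(1+y_j^{-3/2})$. Since $(\sqrt{y_j}+\sqrt{y_l})/2\le\sqrt{y_j+y_l}$, we also have, for $j\ne l$,
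$$|a_j-a_l|\ge|y_j^2-y_l^2|\big(1-|y_j-y_l|^{-3/2}\big).$$
The products of these correction factors are bounded away from $0$ and $\infty$, uniformly in $l$ and $K$. Hence $|w_l(a)|\le C/y_l$ on the box.

Take $m_l=\lceil ky_l^{-3/2}/4\rceil$, so that $\sum_lm_l\le k/2+K\le k$. Solve $a_l'=w_l(a)/(m_l\gamma a_l^{\gamma-1})$, starting from the centre. Inside the box $\gamma a_l^{\gamma-1}\ge1$, so $|a_l'|\le4C\sqrt{y_l}/k$. The solution therefore stays in the box until time $k/(8C)$.
\end{proof}

\noindent\textbf{STEP II: total variation along a path.} Let $v_j\sim N(0,I_d)$, and let $W=(G+G^T)/2$ with $G$ standard Gaussian, all independent. For finitely many smooth real functions $t_j$ on $[0,x_1]$, put
$$\vartheta_x=\sum_jt_j(x)(v_jv_j^T-I)+\sqrt{2x}\,W.$$

\begin{lemma}\label{interp}
Let $J\ge2$. Suppose that $x+\sum_jt_j^2$ and the sums $\sum_jt_j^p$, $3\le p\le J$, are constant in $x$. Let $\sigma=1$, and let each $X^i$ be a real symmetric matrix that is a function of $Y_1,\dots,Y_{i-1}$. Let $Q_x$ be the law of $Y$ when $\theta=\vartheta_x$. Then
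$$\TV(Q_0,Q_{x_1})\le\int_0^{x_1}\sum_j|t_j'|\,|2t_j|^J\;\ee_x\big|v_j^TM^{J+1}v_j\big|\,dx,\qquad M=\sum_i(\xi_i-\ii\varepsilon_i)X^i,$$
where $\xi\sim N(0,I_n)$ is independent of everything else. If the $X^i$ are deterministic, the expectation is at most $\ee\|M^{J+1}\|_{S_1}$.
\end{lemma}

\begin{proof}
For symmetric $A$ let $\phi_x(A)=\ee e^{\ii\langle A,\vartheta_x\rangle}$. Then $\phi_x(A)=\exp\{\sum_j\psi(t_j)-x\tr A^2\}$, where $\psi(t)=-\frac12\tr\log(I-2\ii tA)-\ii t\tr A$. Expanding the resolvent gives the exact formula
$$\psi'(t)=\ii\sum_{p=1}^{J-1}(2\ii t)^p\tr A^{p+1}+\ii(2\ii t)^J\tr\big[A^{J+1}(I-2\ii tA)^{-1}\big].$$
In $\partial_x\phi_x$, the terms with $p=1$ cancel the derivative of $-x\tr A^2$, and the terms with $2\le p<J$ sum to zero. Moreover, $\ee[v_jv_j^Te^{\ii\langle A,\vartheta_x\rangle}]=(I-2\ii t_jA)^{-1}\phi_x(A)$. Hence
\begin{equation}\label{dphi}
\partial_x\phi_x(A)=\ii\sum_jt_j'(2\ii t_j)^J\,\ee\big[e^{\ii\langle A,\vartheta_x\rangle}v_j^TA^{J+1}v_j\big].
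\end{equation}

Fix $y\in\rr^n$. This fixes all the $X^i$. Put $z_i=y_i-\langle X^i,\vartheta_x\rangle$. The density of $Q_x$ at $y$ is
$$f_x(y)=(2\pi)^{-n/2}\,\ee e^{-\|z\|^2/2}=(2\pi)^{-n/2}\,\ee_\xi\Big[e^{-\ii\xi^Ty}\phi_x\Big(\sum_i\xi_iX^i\Big)\Big].$$
We may differentiate under the expectation, since (\ref{dphi}) grows polynomially in $A$. For any polynomial $H$ we have $\ee_\xi[e^{-\ii\xi^Tz}H(\xi)]=e^{-\|z\|^2/2}\,\ee_\xi H(\xi-\ii z)$. Together with (\ref{dphi}) this gives
$$|\partial_xf_x(y)|\le\sum_j|t_j'|\,|2t_j|^J\;\ee\bigg[\frac{e^{-\|z\|^2/2}}{(2\pi)^{n/2}}\,\Big|v_j^T\Big(\sum_i(\xi_i-\ii z_i)X^i\Big)^{J+1}v_j\Big|\bigg].$$
The first factor inside the expectation is the density of $Y$ given the prior variables, and $z=\varepsilon$ when $y=Y$. Integrating over $y$ and $x$ proves the first claim. If the $X^i$ are deterministic, then $M$ is independent of $v_j$. For a fixed complex matrix $B$, the singular value decomposition and the Cauchy--Schwarz inequality give $\ee|v_j^TBv_j|\le\|B\|_{S_1}$.
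\end{proof}

Adding a fixed matrix to $\vartheta_x$ shifts each $Y_i$ by a known function of the past. It does not affect the bound.

\medskip\noindent\textbf{STEP III: reduction to testing, and Part b).} Let $d\ge d_0$ and $k\le d/40$. The upper right $\lfloor d/2\rfloor\times\lfloor d/2\rfloor$ block of $W$ has i.i.d.\ $N(0,1/2)$ entries, and is not changed by adding a multiple of $I$. By (\ref{gauss}) and interlacing, with probability at least $0.99$ this block keeps at least $d/20$ singular values above $c\sqrt d$ under every perturbation of rank at most $2k$. On that event,
\begin{equation}\label{sep}
\|W-yI-B\|_{S_q}\ge c\,d^{1/2+1/q}\qquad\text{for all }y\in\rr\text{ and all }B\text{ of rank at most }2k.
\end{equation}

Consider two priors that do not depend on the realised design. The first is supported on $R(k)$. Under the second, $\theta$ is the sum of a matrix in $R(k)$, a multiple of $I$, and $\sqrt{2x_1}\,W$. We claim that if the resulting laws of the data are within $1/2$ in total variation for every design in $\mathcal D(\kappa)$, then
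\begin{equation}\label{red}
\rho_q(k,\kappa)\ge c\sqrt{x_1}\,d^{1/2+1/q}.
\end{equation}
Indeed, suppose an honest set attains a smaller $\rho$. Consider the event that $C_n$ meets $R(k)$ and $|C_n|_{S_q}\le\rho$. Under the first prior it has probability at least $1-2\alpha\ge0.8$. Under the second, by (\ref{sep}) and honesty, it has probability at most $\alpha+0.01\le0.11$. This is a contradiction.

By scaling we take $\sigma=1$. We condition on a design satisfying (\ref{coh}), which costs $0.01$ in total variation. Our priors are symmetric matrices, so each $X^i$ can be replaced by its symmetric part. Since $\{(X+X^T)/2\}^2\preceq(XX^T+X^TX)/2$, we then have
\begin{equation}\label{V}
\Big\|\sum_i(X^i)^2\Big\|_{op}\le V:=\kappa nd,\qquad\tr\sum_i(X^i)^2\le d_\kappa V.
\end{equation}
The real and imaginary parts of $M$ are distributed as $Z=\sum_i\xi_iX^i$.

For Part b) it suffices to take $k=1$. Use a single function $t(x)=\sqrt{2h^2-x}$ on $[0,h^2]$, with $J=2$ and $\theta=\vartheta_x+\sqrt2hI$. At $x=0$ this matrix has rank one. By (\ref{V}), $\ee\tr Z^2\le d_\kappa V$ and $\ee\tr Z^4\le3\tr(\ee Z^2)^2\le3d_\kappa V^2$. Hence
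$$\ee\|M^3\|_{S_1}\le8\,\ee\tr|Z|^3\le Cd_\kappa V^{3/2}.$$
Lemma \ref{interp} bounds the total variation by $Ch^3d_\kappa V^{3/2}$. This is at most $0.01$ for $h=cd_\kappa^{-1/3}V^{-1/2}$, and (\ref{red}) gives $\rho_1(1,\kappa)\ge chd^{3/2}=c'd_\kappa^{1/6}\sqrt{d/n}$.

\medskip\noindent\textbf{STEP IV: a low rank background.} We turn to Part a). We may assume $k\le\min(d_\kappa,d/40)$, since otherwise the first term in (\ref{exact}) dominates. In general $\|Z\|_{op}$ can exceed $\sqrt V$ by a logarithmic factor. To remove this factor we add to both priors the independent matrix
$$\theta_*=\frac{\sqrt{h_0}}2\sum_{j\le k_0}(g_jg_j'^T+g_j'g_j^T),\qquad k_0=\lfloor k/4\rfloor,\quad\mu=\frac V{\log^3d},\quad h_0=\frac2{k_0\mu},$$
where $g_j,g_j'\sim N(0,I_d)$ are independent. We reveal the $g_j$, which can only increase the total variation.

Let $T(g)$ be the $n\times d$ matrix with rows $(X^ig)^T$. Given the $g_j$, the background and the errors together form Gaussian noise with covariance
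$$\Omega=I_n+h_0\sum_jT(g_j)T(g_j)^T.$$
The mean of $T(g_j)T(g_j)^T$ is the Gram matrix $\Gamma=(\langle X^i,X^{i'}\rangle)_{i,i'}$. We claim that
\begin{equation}\label{Omega}
\pp(\Omega\succeq\Gamma/\mu)\ge0.99.
\end{equation}

To prove this, let $\Lambda=(\Gamma+\mu I)^{-1/2}$ and $S_j=\Lambda T(g_j)T(g_j)^T\Lambda$, so that $\ee S_j=\Lambda\Gamma\Lambda\preceq I$. With $\mathrm e_l$ the standard basis, put $B_l=\Lambda T(\mathrm e_l)$ and $N_{lm}=B_lB_m^T$. Wick's formula gives
$$\ee S_j^2=(\ee S_j)^2+\sum_{l,m}N_{lm}N_{lm}^T+\sum_{l,m}N_{lm}^2.$$
We have $\sum_mB_m^TB_m\preceq\mu^{-1}\sum_i(X^i)^2$ and $\sum_lB_lB_l^T\preceq I$, so the second term is at most $(V/\mu)I$. The third term is at most the second, by Cauchy--Schwarz and $N_{lm}^T=N_{ml}$. Hence $\ee S_j^2\preceq3(V/\mu)I$.

Since $S_j\succeq0$, for $y>0$ we have $\log\ee e^{-yS_j}\preceq-y\ee S_j+y^2\ee S_j^2/2$. All these matrices are supported on the range of $\Gamma$, which has dimension at most $d^2$, and we work on that space. Lieb's theorem gives $\ee\tr e^{H+S}\le\tr\exp(H+\log\ee e^S)$ for fixed symmetric $H$ and random symmetric $S$ \cite{T12}. Applying it $k_0$ times,
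$$\ee\tr\exp\Big(y\sum_j(\ee S_j-S_j)\Big)\le d^2\exp\Big(\frac{3y^2k_0V}{2\mu}\Big).$$
Take $y=\mu/(6V)$. By Markov's inequality, $\sum_jS_j\succeq k_0(\Lambda\Gamma\Lambda-I/2)$ outside an event of probability $d^2\exp\{-k_0/(24\log^3d)\}$. This probability is at most $0.01$ when $k\ge C\log^4d$. The matrix inequality is equivalent to $\sum_jT(g_j)T(g_j)^T\succeq\frac{k_0}2(\Gamma-\mu I)$, which proves (\ref{Omega}).

Condition on $g_j$ for which $\Omega\succeq\Gamma/\mu$. The vector $\Omega^{-1/2}Y$ follows model (\ref{model}) without background, with unit noise and design $\tilde X^i=\sum_{i'}(\Omega^{-1/2})_{ii'}X^{i'}$. Since $\Omega\succeq I$, we have $\sum_i(\tilde X^i)^2\preceq\sum_i(X^i)^2$, so (\ref{V}) still holds. The new Gram matrix $\Omega^{-1/2}\Gamma\Omega^{-1/2}$ has norm at most $\mu$. From now on $Z$ and $M$ refer to this design.

The inequality of Bandeira, Boedihardjo and van Handel \cite{BBH23} states that a centred Gaussian symmetric $d\times d$ matrix satisfies
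$$\ee\|Z\|_{op}\le C\big(\|\ee Z^2\|_{op}^{1/2}+\|\operatorname{Cov}(Z)\|_{op}^{1/2}\log^{3/2}d\big),$$
where $\operatorname{Cov}(Z)$ is the covariance matrix of its entries. The norm of $\operatorname{Cov}(Z)$ equals that of the Gram matrix, so $\ee\|Z\|_{op}\le C\sqrt V$. Also $\|Z\|_{op}$ is a $\sqrt\mu$-Lipschitz function of $\xi$. Hence $\ee\|Z\|_{op}^p\le(C\sqrt V)^p$ for $p\le\log^3d$. Using $\ee\|Z\|_F^4\le3(d_\kappa V)^2$ and Cauchy--Schwarz, we get for $2J\le\log^3d$
\begin{equation}\label{mom}
\ee\|M^{J+1}\|_{S_1}\le\ee\big(\|M\|_F^2\|M\|_{op}^{J-1}\big)\le d_\kappa(C\sqrt V)^{J+1}.
\end{equation}

\medskip\noindent\textbf{STEP V: Part a).} Apply Lemma \ref{path} with $K=\lceil\log(ed_\kappa)\rceil$, $\gamma=1$, and $k_0$ in place of $k$. For each $l$ and each sign, let $m_l$ of the functions $t_j$ be equal to
$$\pm h\sqrt{a_l\big(x/(2h^2)\big)},\qquad0\le x\le x_1=2ck_0h^2.$$
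Then $x+\sum_jt_j^2$ is constant, the even power sums of orders $4,\dots,2K$ are constant, and all odd power sums vanish. So Lemma \ref{interp} applies with $J=2K+1$. The identity terms in $\vartheta_x$ cancel, and $\theta_*+\vartheta_x-\sqrt{2x}\,W$ has rank at most $4k_0\le k$.

We have $|t_j|\le2Kh$ and $\int_0^{x_1}\sum_j|t_j'|\,dx\le CKkh$. With (\ref{mom}), the conditional total variation is at most
$$k\,d_\kappa\,(CKh\sqrt V)^{2K+2}.$$
Since $kd_\kappa\le d_\kappa^2\le e^{2K}$, this is at most $0.01$ for $h=c/(K\sqrt V)$. Including the two exceptional events, the total variation is at most $0.03$. Now (\ref{red}) gives
$$\rho_q(k,\kappa)\ge c\,\frac{\sqrt k\,d^{1/2+1/q}}{K\sqrt{\kappa nd}}=c\,\frac{d^{1/q-1/2}\sqrt{kd_\kappa}}{K\sqrt n},$$
which is the second term in (\ref{exact}). \qed

\subsection{Proof of Theorem \ref{quantum}}

Apply Lemma \ref{path} with $K=\lceil\log d\rceil$, $\gamma=2$, and $k-1$ in place of $k$. For each $l$, let $m_l$ of the functions $t_j$ be equal to $h\,a_l(x/h^2)$, where
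$$h=\frac{C_3\,\epsilon}{\sqrt k\,d^{3/2}},\qquad0\le x\le x_1=c(k-1)h^2.$$
These functions are positive, and they satisfy the hypotheses of Lemma \ref{interp} with $J=K+1$. Write $A^\circ=A-(\tr A)I/d$, and define
\begin{align*}
\theta_x&=(1-\delta)\mathrm e_1\mathrm e_1^T+\delta I/d+\vartheta_x^\circ\\
&=(1-\delta)\mathrm e_1\mathrm e_1^T+\sum_jt_jv_jv_j^T+\Big(\delta-\sum_jt_j\|v_j\|^2\Big)\frac Id+\sqrt{2x}\,W^\circ.
\end{align*}
By (\ref{sep}), we can fix $C_3$ so that, with probability at least $0.99$, $\theta_{x_1}$ is at nuclear distance more than $2\epsilon$ from $\mathcal N(k,\delta)$. Since $k\le d/\log^4d$,
$$\ee\sum_jt_j\|v_j\|^2\le4K^2hkd\le C\epsilon,\qquad\ee\|\sqrt{2x}\,W^\circ\|_{op}\le C\epsilon/d.$$
If $\epsilon\le c\delta$, Markov's inequality shows that each of the events $\theta_0\in\mathcal N(k,\delta)$ and $\theta_{x_1}\in\Theta_+$ has probability at least $0.99$. The Gaussian model remains well defined outside these events.

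Consider the event that $\hat n\le n$ and that $\hat\theta$ is within $\epsilon$ of $\mathcal N(k,\delta)$. It has probability at least $0.79$ under the prior $\theta_0$, and at most $0.12$ under the prior $\theta_{x_1}$. So the two laws of the first $n$ measurements, together with the external randomness of the procedure, are more than $1/2$ apart in total variation.

We now bound this distance from above. Condition on the external randomness, and continue with $X^i=0$ after stopping. Up to a known shift, $Y_i/\sigma$ is a measurement of $\vartheta_x$ with unit noise and design matrix $\tilde X^i=(\operatorname{Re}X^i)^\circ/\sigma$. By (\ref{bounded}), $\|\tilde X^i\|_{op}^2\le V/n$, where now $V=4nd/\sigma^2$.

Let $Z$ be either $\sum_i\varepsilon_i\tilde X^i$ or $\sum_i\xi_i\tilde X^i$. The Golden--Thompson inequality and successive conditioning give $\ee\tr e^{yZ}\le de^{y^2V/2}$ for all real $y$. Hence $\ee\|M\|_{op}^p\le(C\sqrt{V\log d})^p$ for $p\le2J+2$. By Cauchy--Schwarz,
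$$\ee_x|v_j^TM^{J+1}v_j|\le\ee_x\big(\|v_j\|^2\|M\|_{op}^{J+1}\big)\le d\,(C\sqrt{V\log d})^{J+1}.$$
Also $t_j\le4K^2h$ and $\int_0^{x_1}\sum_j|t_j'|\,dx\le CKkh$. Lemma \ref{interp} therefore yields
$$\frac12\le kd\,\big(CK^2h\sqrt{V\log d}\big)^{K+2}.$$
As $kd\le e^{2K}$, this forces $K^4h^2V\log d\ge c$. Substituting $h$ and $V$ gives $n\ge c\sigma^2kd^2/(\epsilon^2\log^5d)$. \qed

\section{Appendix: proof of Lemma \ref{est}}

Condition on a design with $\sum_i\|X^i\|_F^2\le nd^2$. Choose a set $S$ of $k$ columns uniformly at random. Let $\theta$ have i.i.d.\ $N(0,h^2)$ entries in these columns, and zeros elsewhere. Let $P$ be the joint law of $(S,\theta,Y)$, and let $Q$ be the joint law when $Y$ is replaced by pure noise. Then
$$\mathrm{KL}(P,Q)=\frac{h^2k}{2\sigma^2d}\sum_i\|X^i\|_F^2\le\frac{h^2nkd}{2\sigma^2}.$$

Let $G$ be a standard Gaussian $d\times k$ matrix. From $\|G\|_F^2\le\|G\|_{S_1}\|G\|_{op}$ and Cauchy--Schwarz, $\ee\|G\|_{S_1}\ge2c_2k\sqrt d$ for a numerical $c_2>0$. The nuclear norm is $\sqrt k$-Lipschitz on such matrices, so $\pp(\|G\|_{S_1}\le c_2k\sqrt d)\le e^{-c_2^2kd/2}$.

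Let $B$ be $\hat\theta-\theta$ with the columns outside $S$ set to zero, and let $\mathcal A=\{\|B\|_{S_1}\le c_2hk\sqrt d\}$. Under $Q$ the estimator is independent of $(S,\theta)$, so Anderson's inequality gives $Q(\mathcal A)\le e^{-c_2^2kd/2}$. Now use
$$P(\mathcal A)\log\frac1{Q(\mathcal A)}\le\mathrm{KL}(P,Q)+\log2.$$
For $h=c\sigma/\sqrt n$ and $d\ge d_0$ this gives $P(\mathcal A)\le0.4$. The exceptional designs add at most $0.01$. Finally $B$ has rank at most $k$, so Ky Fan's dominance theorem gives
$$\|\hat\theta-\theta\|_U\ge\|B\|_U\ge\|\Pi_k\|_U\,\|B\|_{S_1}/k.$$
Outside $\mathcal A$ this is at least $c_2h\sqrt d\,\|\Pi_k\|_U$, as required. \qed

\end{document}
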